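\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\sml}{\mathcal{S}_{m,L}}
\newcommand{\Br}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inp}[2]{\langle}{\rangle}{#1, #2}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\title{Optimal Rates of Switched Optimization Algorithms\\ under Path-Dependent Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear matrix inequalities can certify convergence rates of optimization algorithms over switched networks, but they do not say which rates are possible. This work determines the best possible rate when an unknown persistent disturbance reaches the gradient oracle through a stable switched network, and gradients return with time-varying delays and drops. Up to a factor logarithmic in the condition number $\kappa$, the optimal time constant is given by convex programs whose data are the path-dependent solutions of the regulator equation. The lower bound holds for every deterministic algorithm. The upper bound is attained by a finite-dimensional switched linear controller. A regulator solution with finite memory permits the accelerated order $\sqrt\kappa$. In general the solutions fill a fractal set, whose dimension enters the exponent. Every power $\kappa^\alpha$ with $1/2<\alpha<1$ is the exact optimal order for some network with a constant disturbance, one stable state, and no delay.
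\end{abstract}

\section{Introduction}

An optimizer that queries gradients over a network does not have full control of the point at which they are evaluated. Offsets and interference shift this point, and the shift changes whenever the network switches. Exact convergence requires the algorithm to identify and cancel the shift while it is still learning the objective.

Without a network, reducing the error on a smooth strongly convex function by a constant factor takes on the order of $\sqrt\kappa$ steps \cite{ny,nesterov}. Even the exact optimal rate is known \cite{tm,dt}. The order $\sqrt\kappa$ survives fixed delays \cite{ass} and time-varying gossip graphs \cite{kovalev}, where the network contributes a factor that is independent of $\kappa$. For more general dynamics, algorithms are analyzed and designed with integral quadratic constraints \cite{lrp,se}.

Miller, Scherer, Jakob, and Iannelli \cite{miller} brought this approach to switched networks. They combine a mode-dependent solution of a regulator equation \cite{fw} with an alternating search over controllers and Zames--Falb multipliers. Their conditions are sufficient, and it is not known how far the certified rates are from the best ones. They point to path-dependent regulator solutions, necessary conditions, and the joint design of controller and multiplier as open directions. Later work treats the structure of convergent algorithms \cite{miller2} and finite-horizon synthesis with delays \cite{ages}. For objectives driven by a time-invariant exosystem, Van Scoy and Bianchin give a convex synthesis \cite{vb2} and a rate limit for linear methods of minimal order \cite{vb1}. None of these results bounds the rate of all algorithms under switched network dynamics.

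This work gives such a bound, and a controller that meets it. We consider stable switched networks that carry a persistent disturbance. Their regulator equation always has a path-dependent solution, and the geometry of this solution decides how much acceleration is possible.

The contributions are:
\begin{itemize}
\item A necessary and sufficient condition for exponential convergence to be achievable, and a formula for the optimal time constant up to a factor $\log\kappa$ (Theorem \ref{thm:main}).
\item A resisting oracle that proves the lower bound for all deterministic algorithms, including nonlinear ones that know the switching path in advance (Section \ref{sec:analysis}).
\item An online construction of a controller together with its multiplier, without alternation (Section \ref{sec:synthesis}).
\item A sharp bound on the exponent of $\kappa$ in terms of a box dimension of the regulator solutions. Every exponent between those of accelerated and plain gradient descent occurs (Theorems \ref{thm:dim} and \ref{thm:cantor}).
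\end{itemize}

\section{Preliminaries}

\subsection{Notation}

The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices, and $\B$ is the closed unit ball of the space at hand. The standard unit vectors are $e_i$, and $t_+=\max\{t,0\}$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the network, and $a\asymp b$ if $a\lesssim b\lesssim a$. A sequence is a \emph{transient} if its $k$-th term has norm at most $Ce^{-k/C}$ for such a constant.

For $0<m<L$, the class $\sml$ consists of the $m$-strongly convex functions $\R^c\to\R$ with $L$-Lipschitz gradient, and $\kappa=L/m$. The minimizer of $f$ is $z^*$. The subclass with $z^*=0$ and $f(0)=0$ is $\sml^0$.

\begin{lem}[{\cite[Theorem 4]{thg}}]\label{lem:interp}
Finitely many triples $(z_i,w_i,f_i)$ satisfy $f_i=f(z_i)$ and $w_i=\nabla f(z_i)$ for some $f\in\sml$ if and only if $Q_{ij}\ge0$ for all $i,j$, where
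\begin{equation}\label{eq:Q}
Q_{ij}=f_j-f_i-\inp{w_i}{z_j-z_i}-\frac m2\norm{z_j-z_i}^2-\frac{\norm{w_j-w_i-m(z_j-z_i)}^2}{2(L-m)}.
\end{equation}
\end{lem}

\subsection{Peelings}

A \emph{peeling} of a sequence $\theta_1,\dots,\theta_N\in\B$ is a sequence of convex $1$-Lipschitz functions that satisfy $1\ge g_0\ge g_1\ge\dots\ge g_N\ge0$ on $\B$. Its \emph{depths} are $\Delta_k=g_{k-1}(\theta_k)-g_k(\theta_k)$, and its cost is $\sum_k1/\Delta_k$. The \emph{peeling cost} $\K(\theta_1,\dots,\theta_N)$ is the infimum of this sum.

The peeling cost is the value of a finite convex program. It is the minimum of $\sum_k1/\Delta_k$ over numbers $\Delta_k>0$ and affine $1$-Lipschitz functions $\ell_k$, with $\ell_k\le1$ on $\B$, such that
\begin{equation}\label{eq:program}
\ell_k(\theta_k)\ge\Delta_k+\max\{0,\ell_{k+1}(\theta_k),\dots,\ell_N(\theta_k)\}\qquad\forall k.
\end{equation}
In one direction, take for $\ell_k$ a tangent of $g_{k-1}$ at $\theta_k$. In the other, take $g_k=\max\{0,\ell_{k+1},\dots,\ell_N\}$. A constant sequence has cost $N^2$. A sequence that is spread out can be much cheaper.

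\begin{lem}\label{lem:peel}
\begin{enumerate}
\item[(a)] $N\le\K\le N^2$. Orthogonal maps and appended zero coordinates do not change $\K$.
\item[(b)] If the sequence is partitioned into $q$ subsequences with costs $\K^{(i)}$, then $\sum_i\K^{(i)}\le\K\le q\sum_i\K^{(i)}$.
\item[(c)] Two sequences in $\B$ that differ by a transient have costs $\K\asymp\K'$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Depths are at most $1$, and the constants $g_k=1-k/N$ form a peeling. Peelings can be rotated, restricted to a subspace, and composed with an orthogonal projection.

(b) Restricting a peeling to a subsequence does not decrease its depths, which gives the first inequality. For the second, keep the peeling of each subsequence constant at all other steps, and average the $q$ peelings.

(c) Take a peeling of the first sequence with cost at most $2\K$. Its depths are at least $1/(2N^2)$. After the first $C\log(2N)$ steps, the two sequences differ by at most $1/(8N^2)$, so the same functions retain half of each depth. The first steps cost at most $C^2\log^2(2N)\lesssim N\le\K$. Now apply (b), and then exchange the sequences.
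\end{proof}

\section{Switched Optimization Algorithms}

\subsection{Algorithms over Networks}

The switching signal $s$ is any infinite path in a strongly connected directed graph with $N_s$ modes. The network is
\begin{equation}\label{eq:net}
d_{k+1}=O_{s_k}d_k,\qquad x_{k+1}=A_{s_k}x_k+B_{s_k}d_k,\qquad z_k=C_{s_k}x_k+D_{s_k}d_k+u_k,\qquad w_k=\nabla f(z_k).
\end{equation}
All matrices act through a Kronecker product with $I_c$, and $C_r,D_r$ are rows. The matrices $O_r\in\R^{n\times n}$ are orthogonal, with $n\ge1$. The case $O_r=I$ is a constant disturbance. Products of the $A_r$ along paths are assumed to decay exponentially, uniformly in the path.

Each mode has a delay $h_r\in\N\cup\{\infty\}$, and $w_j$ is available at the times $k>j+h_{s_j}$. Step $j$ is \emph{delivered} if $h_{s_j}<\infty$. A \emph{controller} is any deterministic rule that computes $u_k$ from $s_0,\dots,s_k$ and the available gradients. It knows the network and $(m,L)$, but not $f$, $d_0$, or $x_0$.

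A rate $\rho\in(0,1)$ is \emph{achievable} if there is a $\gamma$ such that, in every dimension $c$, some controller guarantees
\begin{equation}\label{eq:rate}
\norm{z_k-z^*}\le\gamma\rho^k\norm{(z^*,d_0,x_0)}
\end{equation}
for all $k$, all paths, all $f\in\sml$, and all $d_0,x_0$. The \emph{optimal time constant} $\tau(\kappa)$ is the infimum of $1/\log(1/\rho)$ over achievable rates. It is $\infty$ if there are none.

\begin{prob}
Given a network, determine $\tau(\kappa)$ as $\kappa\to\infty$.
\end{prob}

\begin{remark}
The model \eqref{eq:net} adds a disturbance to the setting of \cite{miller}. It is narrower in other respects: $u_k$ acts directly on $z_k$, the state $x$ is stable, and gradients are only delayed or dropped. A further input from $u$ into $x$ would not change $\tau$, because its effect on $z$ is known and can be cancelled.
\end{remark}

\subsection{Regulation and the Optimal Rate}

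Along a path, the regulator equation is the recursion
\begin{equation}\label{eq:reg}
\Pi_{k+1}O_{s_k}=A_{s_k}\Pi_k+B_{s_k},\quad\Pi_0=0,\qquad\theta_k^\top=(C_{s_k}\Pi_k+D_{s_k})\,O_{s_{k-1}}\cdots O_{s_0}.
\end{equation}
The \emph{regressor} $\theta_k$ is the gain from $d_0$ to $z_k$. The gain from $x_0$ is the transient $\psi_k^\top=C_{s_k}A_{s_{k-1}}\cdots A_{s_0}$. Both are uniformly bounded, and we rescale $d$ and $x$ so that $(\theta_k,\psi_k)\in\B$. Arrange $(-z^*,d_0,x_0)$ as a matrix $\Xi$ with $c$ rows. Then
\begin{equation}\label{eq:error}
z_k-z^*=u_k+\Xi\vartheta_k,\qquad\vartheta_k=(1,\theta_k,\psi_k).
\end{equation}
The leading entry $1$ is ignored whenever peeling costs are computed.

The network is \emph{detectable} if for every $\varepsilon>0$ there is a $T$ such that, on every path,
\begin{equation}\label{eq:detect}
\dist\big(\vartheta_k,\ \mathrm{span}\{\vartheta_j:\ j<T\text{ delivered}\}\big)\le\varepsilon\qquad\forall k\ge T.
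\end{equation}
Finally, define
\begin{equation}\label{eq:N}
\K_N=\min_{\text{paths}}\ \K(\theta_k:\ k<N\text{ delivered}),\qquad\NN(\kappa)=\min\{N:\ \K_N>\kappa\}.
\end{equation}
Since $\norm{\vartheta_k}\ge1$, the delivered steps of a detectable network have bounded gaps. Hence $N\lesssim\K_N\le N^2$ for large $N$, and $\NN(\kappa)$ is finite.

\begin{thm}\label{thm:main}
If the network is not detectable, then $\tau(\kappa)=\infty$ for every $\kappa>1$. If it is detectable, then $\tau(\kappa)$ is finite for every $\kappa>1$, and for all large $\kappa$
\begin{equation}\label{eq:main}
\frac{\NN(\kappa)}{\log\kappa}\ \lesssim\ \NN\Big(\frac{\kappa}{\log\kappa}\Big)\ \lesssim\ \tau(\kappa)\ \lesssim\ \NN(\kappa).
\end{equation}
The upper bound is attained by a finite-dimensional linear controller whose matrices are selected by a finite automaton that reads the modes. The lower bound remains valid for controllers that know the whole path and receive both $f(z_k)$ and $w_k$ immediately after each delivered step.
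\end{thm}

The first inequality in \eqref{eq:main} follows from the next lemma. The rest of the theorem is proved in Sections \ref{sec:analysis} and \ref{sec:synthesis}.

\begin{lem}\label{lem:window}
On any path, consider the delivered steps in a window $k_0\le k<k_0+N$. The peeling costs of their vectors $\theta_k$, of their vectors $(\theta_k,\psi_k)$, and of the corresponding regressors of the shifted path $(s_{k_0+k})_{k\ge0}$ agree up to constant factors. Moreover, $\NN(q\kappa)\lesssim q\,\NN(\kappa)$ for $q\ge1$.
\end{lem}

\begin{proof}
Let $\theta'_k$ belong to the shifted path. The matrix $\Pi_{k_0}$ is uniformly bounded, and its influence in \eqref{eq:reg} decays exponentially. So $\theta_{k_0+k}-U\theta_k'$ is a transient for an orthogonal matrix $U$. Lemma \ref{lem:peel}(a,c) gives the first claim. Lemma \ref{lem:peel}(b) then gives $\K_{jN}\gtrsim j\K_N$ for integers $j\ge1$, and the second claim follows.
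\end{proof}

\section{Analysis of All Algorithms}\label{sec:analysis}

We first show that detectability is necessary. We then build an oracle that hides the minimizer for as long as the peeling cost stays below a multiple of $\kappa/\log\kappa$.

\subsection{Necessity of Detectability}

For a mode $r$, define the seminorm $\norm{\Xi}_r=\sup\norm{\Xi\vartheta_k}$, where the supremum is over all $k$ and all paths that start in $r$. Take $c=1$. A \emph{free trajectory} is a sequence $\zeta_k=(-z^*,d_k,x_k)$ of \eqref{eq:net} with $u=0$, and its error is $z_k-z^*$. Free trajectories satisfy $\norm{\zeta_k}\lesssim\norm{\zeta_0}$.

Suppose that \eqref{eq:detect} fails for some $\varepsilon$ and every $T$. For each $T$ there is then a free trajectory with $\norm{\zeta_0}=1$, with zero error at all delivered steps before $T$, and with $\norm{\zeta_T}_{s_T}\ge\varepsilon$. Shift time $T$ to $0$ and pass to a subsequential limit. This gives a bounded free trajectory on $k\le0$ with zero error at all delivered negative times, and with $\norm{\zeta_0}_{s_0}\ge\varepsilon$. Continue it along a path on which the error is not always zero. Let $k_1\ge0$ be the first such time, with error $e\ne0$.

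Now start a controller at an arbitrary time $-T$, from either of the states $\pm\zeta_{-T}$ and with $f(z)=\frac m2(z-z^*)^2$. In both cases every gradient available at time $k_1$ equals $mu_j$. So $u_{k_1}$ is the same, and one of the two errors is at least $|e|$. As $T$ is arbitrary, \eqref{eq:rate} cannot hold.

\subsection{Slack Functions}

For the rest of this section let $m=1$ and $p=n+1$, and write $\theta$ for the extended regressor $(1,\theta)\in\R^p$. The minimizer is represented by the regressor $0$. Peeling functions ignore the first coordinate, so they take values in $[0,1]$ at all these points.

Fix a block $\theta_1,\dots,\theta_N$ and a peeling $(g_k)$ of finite cost $K$. Fix also finitely many old regressors, indexed by $j\le0$. The oracle will keep a reserve in each inequality $Q_{ij}\ge0$. This subsection constructs the reserve.

Let $E\subset\R$ be a compact set that contains all entries of $\theta_1,\dots,\theta_N$. Let $M\ge1$ be such that
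\begin{equation}\label{eq:porous}
\big|\{t\in I:\ \dist(t,E)\le\sigma/M\}\big|\le2\sigma\qquad\text{for all $\sigma\le1$ and all intervals $I$ of length $4\sigma$.}
\end{equation}
If $E$ consists of these entries only, then $M=pN$ works. Set $J=\lceil\log_2(4M)\rceil$.

The \emph{scales} are $\sigma\in\{1,\frac12,\frac14,\dots,\sigma_{\min}\}$. Here $8\sigma_{\min}$ is smaller than every nonzero $\infty$-norm distance between regressors, old or new. Let $\chi_\sigma$ be the indicator of the set $\{t:\sigma/M<\dist(t,E)\le4\sigma\}$, so that $\sum_\sigma\chi_\sigma\le J$. Let $\phi_\sigma(\theta)=\sum_l\varphi_\sigma(\theta^l)$ with $\varphi_\sigma''=\chi_\sigma$. Its Bregman divergence is
\[
\Br_\sigma(\theta,\xi)=\phi_\sigma(\theta)-\phi_\sigma(\xi)-\inp{\nabla\phi_\sigma(\xi)}{\theta-\xi}=\sum_{l=1}^p\int_{\xi^l}^{\theta^l}\chi_\sigma(t)(\theta^l-t)\,dt.
\]
Summing over the scales gives
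\begin{equation}\label{eq:sums}
\sum_\sigma\Br_\sigma(\theta,\xi)\le\frac J2\norm{\theta-\xi}^2,\qquad\sum_\sigma\norm{\nabla\phi_\sigma(\theta)-\nabla\phi_\sigma(\xi)}_1\le J\norm{\theta-\xi}_1.
\end{equation}
By \eqref{eq:porous}, $\chi_\sigma=1$ on at least half of any interval of length $4\sigma$ with an endpoint in $E$. Therefore, for $1\le k\le N$,
\begin{equation}\label{eq:far}
\norm{\theta_k-\xi}_\infty\ge4\sigma\quad\Longrightarrow\quad\Br_\sigma(\theta_k,\xi)\ge2\sigma^2.
\end{equation}

A \emph{label} $\xi=(\xi_\sigma)$ chooses one regressor as a center for each scale. Put $\epsilon_k=1/(K\Delta_k)$ and $\nu_k=1+\sum_{l>k}\epsilon_l$, so that $\nu_0=2$ and $\nu_N=1$. Define
\begin{align}
P^k_{\sigma,\xi}(\theta)&=\big(\Br_\sigma(\theta,\xi_\sigma)+\sigma^2(g_k(\theta)-1)\big)_+,\\
S^k_{i,\xi}(\theta)&=\nu_k\norm{\theta-\theta_i}^2+\frac1J\sum_\sigma P^k_{\sigma,\xi}(\theta),\qquad\tilde S^k_{i,\xi}(\theta)=S^k_{i,\xi}(\theta)+\epsilon_k\norm{\theta-\theta_i}^2.
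\end{align}
A label is \emph{admissible} for an index $i\ge1$ if $P^i_{\sigma,\xi}(\theta_i)=0$ for all $\sigma$. For an old index $i$, the only admissible label is $\xi_\sigma\equiv\theta_i$. By \eqref{eq:far}, in both cases
\begin{equation}\label{eq:near}
\norm{\theta_i-\xi_\sigma}_\infty<4\sigma\qquad\forall\sigma.
\end{equation}

At step $k$ a label $\xi$ is updated to $\xi'$ as follows. If $P^k_{\sigma,\xi}(\theta_k)=0$, the scale is \emph{kept} and $\xi'_\sigma=\xi_\sigma$. Otherwise it is \emph{reset} and $\xi_\sigma'=\theta_k$. The label $\xi'$ is admissible for $k$. This hysteresis is modeled on the counting of martingale upcrossings \cite{doob}.

\begin{lem}\label{lem:slack}
Let $\xi$ be admissible for an index $i<k$, where $k\ge1$. Let $j<k$ be a random index, and put $a=\E\theta_j-\theta_k$. Then
\begin{equation}\label{eq:slack}
\E\big[S^{k-1}_{i,\xi}(\theta_j)-\tilde S^k_{i,\xi}(\theta_k)-\tilde S^k_{k,\xi'}(\theta_j)\big]\ge-2025\,p^2J\norm a^2/\Delta_k.
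\end{equation}
\end{lem}

\begin{proof}
Let $v=\theta_k-\theta_i$. The three quadratic terms have the same coefficient $\nu_{k-1}$, and they contribute $2\nu_{k-1}\inp va\ge-4\norm v\norm a$. A kept scale contributes a nonnegative amount, because $g_{k-1}\ge g_k$.

Consider a reset scale. Let $\gamma_k$ be a subgradient of $g_{k-1}$ at $\theta_k$, so $\norm{\gamma_k}\le1$. We have
\begin{align*}
\Br_\sigma(\theta_j,\xi_\sigma)&=\Br_\sigma(\theta_k,\xi_\sigma)+\Br_\sigma(\theta_j,\theta_k)+\inp{\nabla\phi_\sigma(\theta_k)-\nabla\phi_\sigma(\xi_\sigma)}{\theta_j-\theta_k},\\
g_{k-1}(\theta_j)&\ge g_k(\theta_k)+\Delta_k+\inp{\gamma_k}{\theta_j-\theta_k}.
\end{align*}
The positive part in $P^k_{\sigma,\xi}(\theta_k)$ can be omitted, and $P^k_{\sigma,\xi'}(\theta_j)\le\Br_\sigma(\theta_j,\theta_k)$. Hence
\begin{equation}\label{eq:reset}
\E\big[P^{k-1}_{\sigma,\xi}(\theta_j)-P^k_{\sigma,\xi}(\theta_k)-P^k_{\sigma,\xi'}(\theta_j)\big]\ge\sigma^2\Delta_k+\inp{\nabla\phi_\sigma(\theta_k)-\nabla\phi_\sigma(\xi_\sigma)+\sigma^2\gamma_k}{a}.
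\end{equation}

Let $\bar\sigma$ be the largest reset scale, or $0$ if there is none. By \eqref{eq:far} and \eqref{eq:near}, a kept scale $\sigma$ forces $\norm v_\infty<8\sigma$. It follows that $\norm v_\infty\le16\bar\sigma$. Indeed, if $\bar\sigma=0$, then $v=0$ by the choice of $\sigma_{\min}$. If $0<\bar\sigma<1$, then $2\bar\sigma$ is kept. If $\bar\sigma=1$, then $\norm v_\infty\le2$ suffices.

Insert $\pm\nabla\phi_\sigma(\theta_i)$ in \eqref{eq:reset}. By \eqref{eq:sums} and \eqref{eq:near}, the norms of the vectors paired with $a$ sum to at most
\[
J\norm v_1+\sum_{\sigma\le\bar\sigma}(4p\sigma+\sigma^2)\le26pJ\bar\sigma.
\]
Also $4\norm v\le64p\bar\sigma$. So the left side of \eqref{eq:slack} is at least $\bar\sigma^2\Delta_k/J-90p\bar\sigma\norm a$. Minimizing over $\bar\sigma$ gives the claim.
\end{proof}

\subsection{A Resisting Oracle}

The oracle reveals one new direction per query, as in \cite{ny}, and constructs its function by interpolation, as in \cite{dt}. A fixed hard function is not used. Each answer is obtained from a minimax problem that depends on the queries made so far.

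A \emph{record} consists of a matrix $\Xi\in\R^{c\times p}$ and finitely many tuples $(\theta_j,u_j,w_j,f_j)$. Its points are $z_j=u_j+\Xi\theta_j$, measured from the minimizer. It has \emph{margin} $\omega$ if $Q_{ij}\ge\omega\norm{\theta_j-\theta_i}^2$ for all $i,j$. A change of $\Xi$ moves the points, but it does not change anything that the controller has seen.

\begin{lem}\label{lem:oracle}
Let $\kappa\ge2\cdot10^4p^2JK$, and let $c$ be large enough. Given a record with margin $3\omega>0$, the oracle can answer $N$ adaptive queries $u_1,\dots,u_N$ with regressors $\theta_1,\dots,\theta_N$ so that the new record has margin $\omega$. No earlier answer is changed, and $\norm\Xi^2$ grows by at most $\omega$.
\end{lem}

\begin{proof}
Each index $i$ receives a probability distribution $\mu_i$ on its admissible labels. After $k$ answers we maintain
\begin{equation}\label{eq:inv}
Q_{ij}\ge\omega\,\E_{\xi\sim\mu_i}S^k_{i,\xi}(\theta_j)\qquad\forall i,j\le k.
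\end{equation}
For $k=0$ this follows from the margin $3\omega$ and \eqref{eq:sums}. For $k=N$ it implies the margin $\omega$. Assume it for $k-1$, and let $u_k$ be given. Write $\Lambda=\kappa-1$ and $\epsilon=\omega\epsilon_k$.

\emph{Form of the answer.} Let $V$ be the span of all queries so far, all earlier gradients, and the columns of $\Xi$. Take a unit vector $e\perp V$. For $\bar w\in V$ and $y\in\R^p$, to be chosen, set
\[
w_k=\bar w+\frac{\norm y}{\sqrt\epsilon}\,e,\qquad\Xi\leftarrow\Xi+\sqrt\epsilon\,\frac{e\,y^\top}{\norm y},
\]
with no update if $y=0$. Then $\norm\Xi^2$ grows by at most $\epsilon$, and these amounts sum to $\omega$ over the block.

Let $\bar Q$ denote \eqref{eq:Q} evaluated with the old $\Xi$ and with $\bar w$ in place of $w_k$. After the update, the component of $z_j-z_i$ along $e$ has square at most $\epsilon\norm{\theta_j-\theta_i}^2$. Since $\Lambda\ge2$, we obtain for $i,j<k$
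\begin{equation}\label{eq:update}
\begin{aligned}
Q_{ij}&\ge\bar Q_{ij}-\epsilon\norm{\theta_j-\theta_i}^2,\\
Q_{ik}&\ge\bar Q_{ik}-\epsilon\norm{\theta_k-\theta_i}^2-\norm y^2/(\Lambda\epsilon),\\
Q_{kj}&\ge\bar Q_{kj}-\epsilon\norm{\theta_j-\theta_k}^2-\norm y^2/(\Lambda\epsilon)-\inp y{\theta_j-\theta_k}.
\end{aligned}
\end{equation}
The first line preserves \eqref{eq:inv} for $i,j<k$, because $S^{k-1}\ge\tilde S^k$. The pair $(k,k)$ is covered by admissibility. It remains to make the following numbers nonnegative:
\begin{align*}
U_i&=\bar Q_{ik}-\omega\,\E_{\xi\sim\mu_i}\tilde S^k_{i,\xi}(\theta_k)-\norm y^2/(\Lambda\epsilon),\\
W_j&=\bar Q_{kj}-\omega\,\E_{\xi\sim\mu_k}\tilde S^k_{k,\xi}(\theta_j)-\norm y^2/(\Lambda\epsilon)-\inp y{\theta_j-\theta_k}.
\end{align*}
The value $f_k$ enters $U_i$ with coefficient $1$ and $W_j$ with coefficient $-1$. So it suffices to find $(\bar w,y,\mu_k)$ with $\min_iU_i+\min_jW_j\ge0$.

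\emph{Minimax step.} For probability vectors $\hat\pi,\pi$ on the indices below $k$, let $\Psi=\sum_i\hat\pi_iU_i+\sum_j\pi_jW_j$. This function is linear in $(\hat\pi,\pi)$ and concave in $(\bar w,y,\mu_k)$. It tends to $-\infty$ uniformly as $\norm{(\bar w,y)}\to\infty$. By the minimax theorem, we only need to achieve $\Psi\ge0$ for each fixed pair $(\hat\pi,\pi)$.

Draw $i\sim\hat\pi$ and then $\xi\sim\mu_i$, and draw $j\sim\pi$ independently. Use the points $z$ given by the old $\Xi$. Put $q_i=w_i-z_i$ for $i<k$, and $q_k=\bar w-z_k$. Expanding \eqref{eq:Q} gives
\[
\bar Q_{ik}+\bar Q_{kj}-\bar Q_{ij}=\inp{q_i-q_k}{z_j-z_k-(q_j-q_k)/\Lambda}.
\]
Choose $\bar w$ so that $q_k=\E q_i$. By independence, the right side then has mean zero. Choose $y=-\Lambda\epsilon a/4$ with $a=\E\theta_j-\theta_k$, and let $\mu_k$ be the law of $\xi'$. The induction hypothesis and Lemma \ref{lem:slack} give
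\[
\Psi\ge\frac{\Lambda\epsilon}{8}\norm a^2-\frac{2025\,p^2J\omega}{\Delta_k}\norm a^2=\frac{\omega\norm a^2}{\Delta_k}\Big(\frac{\Lambda}{8K}-2025\,p^2J\Big)\ge0.\qedhere
\]
\end{proof}

\subsection{Exponential Rate Bound}\label{sec:lower}

Let $N=\NN(\kappa/(C\log\kappa))-1$ for a large constant $C$. Some path has peeling cost at most $\kappa/(C\log\kappa)$ over its first $N$ steps. Close this segment to a cycle with at most $N_s$ further modes, and repeat the cycle forever. Let $N'\ge N$ be its length.

By Lemmas \ref{lem:peel} and \ref{lem:window}, the delivered regressors of every period have a peeling of cost $K\lesssim\kappa/(C\log\kappa)+N_s^2$. There are at most $K$ of them, so $J\lesssim\log\kappa$. Note that $J$ does not depend on the number of old regressors. Thus Lemma \ref{lem:oracle} applies to every period once $C$ and then $\kappa$ are large.

Fix an integer $q\ge1$ and a controller in dimension $c\ge2qN'+2$. This dimension suffices, since each step enlarges $V$ by at most two dimensions. Start with $\Xi=0$ and the single tuple $(0,0,0,0)$, which has margin $1$. After $q$ periods the margin is $3^{-q}$, and $\norm\Xi^2\le\sum_{i\ge1}3^{-i}=\frac12$.

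The controller now selects $u_{qN'}$. Take a unit vector $e$ orthogonal to this input and to the whole record, and add $3^{-q/2}e$ to the first column of $\Xi$. As in the first line of \eqref{eq:update}, all $Q_{ij}$ stay nonnegative. By Lemma \ref{lem:interp}, some $f^0\in\sml^0$ interpolates the record.

Read $(-z^*,d_0)$ from $\Xi$, and set $x_0=0$ and $f=f^0(\cdot-z^*)$. By \eqref{eq:error}, the controller receives exactly the recorded values and gradients on this instance. Moreover, $\norm\Xi\le1$ and $\norm{z_{qN'}-z^*}\ge3^{-q/2}$. Letting $q\to\infty$ in \eqref{eq:rate} gives $\rho^{N'}\ge3^{-1/2}$. With Lemma \ref{lem:window}, we conclude that $\tau(\kappa)\ge N\gtrsim\NN(\kappa/\log\kappa)$.

\section{Algorithm Synthesis}\label{sec:synthesis}

The controller has two layers. An accelerated subroutine identifies one linear combination of the unknowns. An outer loop uses it to correct an internal model of the network. In this section $p$ is the length of $\vartheta_k$.

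\subsection{An Accelerated Subroutine}

The subroutine receives vectors $\vartheta_1,\vartheta_2,\ldots\in\{1\}\times\B$ one at a time. After seeing $\vartheta_k$, it selects $u_k$ and receives $w_k=\nabla F(u_k+\Xi\vartheta_k)$. Both $F\in\sml^0$ and $\Xi$ are unknown. Fix an accuracy $\eta\in(0,1)$.

Let $dt$ be the uniform probability measure on the unit ball of $\R^p$. Set
\[
\chi(t)=1-\norm t,\qquad Z=\int\chi^2dt,\qquad d\mu=Z^{-1}\chi^2dt,\qquad\epsilon=\frac{Z\eta^2}{4\kappa}.
\]
Each point $t$ of the ball is owned by an index $j_k(t)\le k$. Initially $j_0\equiv0$, $H_0\equiv0$, $\vartheta_0=0$, $v_0=0$, and $Y_0=0$. Step $k$ is as follows.
\begin{enumerate}
\item Set $H_k(t)=\max\{H_{k-1}(t),\,b_k+\inp{\vartheta_k}t\}$, with $b_k$ determined by $\int(H_k-H_{k-1})^2dt=\epsilon$. Index $k$ takes over the set $E_k=\{H_k>H_{k-1}\}$. All other points keep their owner.
\item Compute
\[
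\lambda_{kj}=\mu(E_k\cap\{j_{k-1}=j\}),\qquad\lambda_k=\mu(E_k),\qquad\delta_k=\sum_{j<k}\lambda_{kj}(\vartheta_k-\vartheta_j).
\]
\item Query and update according to
\begin{equation}\label{eq:alg}
u_k=\frac1{\lambda_k}\Big(\sum_{j<k}\lambda_{kj}v_j-Y_{k-1}\delta_k\Big),\qquad v_k=u_k-\frac{w_k}L,\qquad Y_k=Y_{k-1}+\frac{w_k\delta_k^\top}{m\eta^2}.
\end{equation}
\item If $b_k\ge2$, stop and return $\bar v=\int v_{j_k(t)}\,d\mu$ and $\bar\vartheta=\int\vartheta_{j_k(t)}\,d\mu$.
\end{enumerate}

\begin{remark}
The recursion \eqref{eq:alg} couples a gradient step with a mirror step, as in Nesterov's method \cite{nesterov,ao}. Its coefficients depend only on the regressors. They satisfy $\sum_j\lambda_{kj}=\lambda_k$, and $\sum_k\lambda_{kj}\le\lambda_j$ for $j\ge1$. So they also form a causal, path-dependent Zames--Falb multiplier. Choosing weights as volumes taken from neighboring cells goes back to Sibson \cite{sibson}. The estimate \eqref{eq:defect} below follows the Steiner point argument of \cite{bubeck}.
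\end{remark}

\begin{lem}\label{lem:routine}
At all times, the vectors processed by the subroutine have peeling cost at most $64/\epsilon$. If it stops, then $\bar\vartheta$ is a convex combination of these vectors, and $\norm{\bar v+\Xi\bar\vartheta}\le\eta\norm\Xi$.
\end{lem}

\begin{proof}
Almost everywhere $\nabla H_k(t)=\vartheta_{j_k(t)}$. Integration by parts and the Cauchy--Schwarz inequality on $E_k$ give
\begin{equation}\label{eq:defect}
\delta_k=\int\nabla(H_k-H_{k-1})\,d\mu=-\frac2Z\int(H_k-H_{k-1})\chi\nabla\chi\,dt,\qquad\norm{\delta_k}^2\le\frac{4\epsilon}Z\lambda_k=\frac{\eta^2}{\kappa}\lambda_k.
\end{equation}
Put $z_k=u_k+\Xi\vartheta_k$ and $z_k^+=v_k+\Xi\vartheta_k$. By \eqref{eq:alg}, $\sum_j\lambda_{kj}(z_k-z_j^+)=(\Xi-Y_{k-1})\delta_k$. Convexity and smoothness of $F$ therefore imply
\[
\lambda_kF(z_k^+)-\sum_{j<k}\lambda_{kj}F(z_j^+)\le\inp{w_k}{(\Xi-Y_{k-1})\delta_k}-\frac{\lambda_k}{2L}\norm{w_k}^2.
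\]
Consider the storage function $V_k=\int F(z^+_{j_k(t)})\,d\mu+\frac{m\eta^2}2\norm{\Xi-Y_k}^2$. The update of $Y$ cancels the inner product, and \eqref{eq:defect} yields
\[
V_k-V_{k-1}\le\frac{\norm{w_k}^2}2\Big(\frac{\norm{\delta_k}^2}{m\eta^2}-\frac{\lambda_k}L\Big)\le0.
\]
If $b_k\ge2$, then $H_k>0$ on the ball, so index $0$ owns no point. This proves the claim about $\bar\vartheta$. By Jensen's inequality,
\[
\frac m2\norm{\bar v+\Xi\bar\vartheta}^2\le F(\bar v+\Xi\bar\vartheta)\le V_k\le V_0=\frac{m\eta^2}2\norm\Xi^2.
\]

For the peeling cost, note that $H_{k-1}\le2+\sqrt2$ at every executed step. Since $\epsilon\le1$, this forces $b_k\le6$ and $H_k\le8$. Hence the functions
\[
g_k(\theta)=\frac18\Big(6+\max_{t\in\B}\big[\inp{(1,\theta)}t-H_k(t)\big]\Big)
\]
form a peeling. Let $D_k=\max_{\B}(H_k-H_{k-1})$. At $\vartheta_k$ the inner maximum equals $D_k-b_k$ for $g_{k-1}$, and it is at most $-b_k$ for $g_k$. So $\Delta_k\ge D_k/8$. Finally, $\epsilon\le D_k\int(H_k-H_{k-1})\,dt$, and these integrals sum to at most $8$. Thus $\sum_k1/\Delta_k\le64/\epsilon$.
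\end{proof}

\subsection{Controller Synthesis}

Assume detectability, and let $h$ be the largest finite delay. The controller holds an estimate of $(-z^*,d,x)$, initially zero. It propagates the estimate with a copy of the network and subtracts the predicted error from its input. The estimate is corrected once per epoch.

Reset time to $0$ at the start of an epoch, in mode $r$. Then \eqref{eq:error} holds, with $\Xi$ the estimation error and $u_k$ the remaining input. Projecting the rows of $\Xi$ onto the span of all vectors $\vartheta_k$ on paths from $r$ does not change \eqref{eq:error}. So we may assume $\norm\Xi\le C_1\norm\Xi_r$ for a constant $C_1$. We show that one epoch halves this seminorm.

Choose $T$ in \eqref{eq:detect} for $\varepsilon=1/(4C_1)$, with $C_1\ge1$. Let $\Theta$ be the matrix whose columns are the $\vartheta_j$ of the delivered steps $j<T$, and let $\Theta^\dagger$ be its pseudoinverse. Only finitely many such matrices occur. Fix $\eta\in(0,1)$ with $8\eta\sqrt T\norm{\Theta^\dagger}\le1/(4C_1)$ for all of them.

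\emph{Anchors.} Apply $u_k=0$ for $k<T+h$. Let $f^0=f(\cdot+z^*)$. For each delivered $j<T$, the controller now knows the gradient $w_j=\nabla f^0(a_j)$ at the unknown point $a_j=\Xi\vartheta_j$. Add the anchor $a_*=0$ with $w_*=0$. For each anchor define
\[
F_j(z)=f^0(z+a_j)-f^0(a_j)-\inp{w_j}z,\qquad\Xi_j=\Xi-a_je_1^\top.
\]
Then $F_j\in\sml^0$ and $\norm{\Xi_j}\le3\norm\Xi$. Every later gradient satisfies $w_k-w_j=\nabla F_j(u_k+\Xi_j\vartheta_k)$. So the subroutine can be run for any anchor.

\emph{Runs.} Partition $\{1\}\times\B$ into finitely many cells of diameter at most $\eta$. During the next $N$ steps, assign each delivered step $k$ to a class, determined by the cell of $\vartheta_k$ and by $k$ modulo $h+1$. Within a class, each gradient arrives before the next query. Every class runs the subroutine on its own steps, once for each anchor in turn. Steps that are not used have $u_k=0$.

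Suppose that no class completes all its runs. Then the delivered steps split into a bounded number of runs. By Lemmas \ref{lem:routine} and \ref{lem:peel}(b), their peeling cost is $\lesssim\kappa$. By Lemma \ref{lem:window}, it is also $\gtrsim\K_N$. This is a contradiction for $N=\NN(C\kappa)\lesssim\NN(\kappa)$ with a large constant $C$. Fix this $N$, and wait $h$ further steps for the outstanding gradients.

\emph{Correction.} A completed class returns pairs $(\bar v_j,\bar\vartheta_j)$ with
\[
\norm{\bar v_j+\Xi\bar\vartheta_j-a_j}\le3\eta\norm\Xi,\qquad\norm{\bar v_*+\Xi\bar\vartheta_*}\le\eta\norm\Xi,\qquad\norm{\bar\vartheta_j-\bar\vartheta_*}\le\eta.
\]
Thus the matrix $G$ with columns $\bar v_j-\bar v_*$ satisfies $\norm{G-\Xi\Theta}\le5\eta\sqrt T\norm\Xi$. Correct the estimate by $G\Theta^\dagger$, propagated to the end of the epoch. On every continuation of the path and for all $k\ge T$,
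\[
\norm{(\Xi-G\Theta^\dagger)\vartheta_k}\le\norm\Xi\,\norm{(I-\Theta\Theta^\dagger)\vartheta_k}+\sqrt2\,\norm{G-\Xi\Theta}\norm{\Theta^\dagger}\le\frac{\norm\Xi}{2C_1}\le\frac12\norm\Xi_r.
\]
So the seminorm is halved every $N+T+2h$ steps.

Within an epoch, the inputs are linear combinations of earlier gradients. Their coefficients depend only on the modes seen in that epoch, so finitely many patterns occur. Since $\norm{w_k}\le L\norm{z_k-z^*}$, all errors in the epoch are bounded by a multiple of $\norm\Xi_r$ that does not depend on $c$, $f$, or the path. This proves \eqref{eq:rate} with time constant $(N+T+2h)/\log2\lesssim\NN(\kappa)$, and completes the proof of Theorem \ref{thm:main}. \hfill$\square$

\section{Examples}

We now evaluate \eqref{eq:N}. For $\beta\in[0,1]$ define
\begin{equation}\label{eq:alpha}
\alpha(n,\beta)=\frac{1+\beta+n\beta}{2+2\beta+n\beta}.
\end{equation}

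\subsection{A Bound from the Box Dimension}

\begin{thm}\label{thm:dim}
Let the network be detectable. Let $E\subset\R$ be a set that can be covered by $\lesssim\delta^{-\beta}$ intervals of length $\delta$, for every $\delta\le1$. If $\dist(\theta_k,E^n)$ is a transient on every path, then $\tau(\kappa)\lesssim\kappa^{\alpha(n,\beta)}$.
\end{thm}

\begin{proof}
We count deep steps by a volume argument, in the spirit of \cite{dudley}. Fix $\delta\le1$ and a peeling $(g_k)$ of the delivered regressors among $N$ steps. Let $\varphi''=\delta^{\beta-1}$ on the $2\delta$-neighborhood of $E$ and $\varphi''=0$ elsewhere, with $\varphi'(0)=0$. This neighborhood has measure $\lesssim\delta^{1-\beta}$, so $|\varphi'|\lesssim1$. Set
\[
\phi(\theta)=\sum_l\varphi(\theta^l),\qquad G_k(t)=\max_{\theta\in\B}\big[\inp t\theta-g_k(\theta)-\phi(\theta)\big].
\]
For each $t$, the numbers $G_k(t)$ increase with $k$, by at most $1$ in total.

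Suppose that $\dist(\theta_k,E^n)\le\delta$. Let $\gamma_k$ be a subgradient of $g_{k-1}$ at $\theta_k$, and let $t=\gamma_k+\nabla\phi(\theta_k)+y$ with $\norm y_\infty\le\delta^\beta$. We have $\varphi''=\delta^{\beta-1}$ within distance $\delta$ of each entry of $\theta_k$. Therefore
\[
G_{k-1}(t)\le\inp t{\theta_k}-g_{k-1}(\theta_k)-\phi(\theta_k)+\frac n2\delta^{1+\beta}\le G_k(t)-\Delta_k+\frac n2\delta^{1+\beta}.
\]
All these $t$ lie in a fixed cube. Integrating over it shows that $\lesssim\delta^{-(1+\beta+n\beta)}$ such steps have $\Delta_k\ge n\delta^{1+\beta}$.

Take $\delta=CN^{-1/(1+\beta+n\beta)}$ with $C$ large. There are $\gtrsim N$ delivered steps, and only $\lesssim\log N$ of them are farther than $\delta$ from $E^n$. So for large $N$, at least half of them have depth below $n\delta^{1+\beta}$. Hence $\K_N\gtrsim N\delta^{-(1+\beta)}\asymp N^{1/\alpha}$, and Theorem \ref{thm:main} applies.
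\end{proof}

The choice $E=[-1,1]$ is always allowed. Thus every detectable network admits the time constant $\kappa^{(n+2)/(n+4)}$, which is polynomially better than that of gradient descent.

At the other end, let $O_r=I$, and suppose that the regulator equation has a mode-dependent solution in the manner of \cite{miller}. This means $\Pi_{r'}=A_r\Pi_r+B_r$ on all edges $(r,r')$. Then $E$ can be taken finite, and $\tau(\kappa)\lesssim\sqrt\kappa$. The same holds if the solution depends on finitely many past modes.

\subsection{Switched Crosstalk}

Let $n$ constant offsets enter the query one after another, following a clock. Each offset also leaks through a first-order filter whenever its switch is closed. The modes are pairs $(l,b)$ with $l\in\{0,\dots,n\}$ and $b\in\{0,1\}^n$. The clock $l$ advances cyclically, and the letter $b$ is arbitrary. With $e_0=0$ and $0<\lambda<\frac12$, the network is
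\begin{equation}\label{eq:cross}
d_{k+1}=d_k,\qquad x_{k+1}=\lambda x_k+(1-\lambda)b_k^\top d_k,\qquad z_k=x_k+2n\,e_{l_k}^\top d_k+u_k.
\end{equation}
There are no delays or drops.

\begin{thm}\label{thm:cantor}
The network \eqref{eq:cross} satisfies
\[
\tau(\kappa)\asymp\kappa^{\alpha(n,\beta)}\quad\text{as }\kappa\to\infty,\qquad\beta=\frac{\log2}{\log(1/\lambda)}.
\]
In particular, every exponent in $(\frac12,1)$ is the exact optimal exponent of some network.
\end{thm}

\begin{proof}
The normalization to $\B$ only affects constants, and we omit it. The regressors are $\theta_k=2ne_{l_k}+\pi_k$, where $\pi_0=0$ and $\pi_{k+1}=\lambda\pi_k+(1-\lambda)b_k$. Each entry of $\pi_k$ lies in the Cantor set $\mathcal C\subset[0,1]$ with ratio $\lambda$, whose dimension is $\beta$.

\emph{Upper bound.} Among $n+1$ consecutive regressors, subtract the one with $l=0$ from the others. The resulting matrix is $2nI$ plus a matrix of norm at most $n$. So every $(1,\theta_k)$ is a combination, with bounded coefficients, of the last $n+1$ such vectors before time $T$. As $\psi_k=\lambda^k$, the distance in \eqref{eq:detect} is $\lesssim\lambda^T$. The network is therefore detectable, and Theorem \ref{thm:dim} applies with $E=\mathcal C\cup(2n+\mathcal C)$.

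\emph{A hard path.} Fix $q\ge1$. The $q$-th stage of $\mathcal C$ consists of $2^q$ intervals, separated by gaps of length at least $(1-2\lambda)\lambda^{q-1}$. Their products are $2^{nq}$ cubes. For $k\ge q$, the last $q$ letters determine the cube that contains $\pi_k$. Let the letters follow a de Bruijn cycle \cite{db} of order $q$, in which every word of length $q$ occurs once per period. Then each round of $2^{nq}$ steps, starting from step $q$, visits every cube once.

Let $\varphi(t)=2^{-q}\sum_a(t-t_a)_+$, where $t_a$ runs over the midpoints of the gaps. Let $\phi(\pi)=\sum_l\varphi(\pi^l)$, and let $\ell_i$ be the tangent of $\phi$ at $\pi_i$. If $\pi_i$ and $\pi_k$ lie in different cubes, then
\[
\phi(\pi_k)-\ell_i(\pi_k)\ge\epsilon:=2^{-q-1}(1-2\lambda)\lambda^{q-1}.
\]
Use $R=\lceil1/\epsilon\rceil$ rounds, and add $(R+1-t)\epsilon$ to the tangents of round $t$. The resulting affine functions satisfy \eqref{eq:program} at the points $\pi_k$, with $\Delta_k=\epsilon$. Their values and slopes are bounded independently of $q$.

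On the steps with a fixed clock value, $\theta_k$ is a fixed translate of $\pi_k$. After division by a constant, we obtain a feasible point of the program for each clock value. The first $q$ steps cost at most $q^2$. Lemma \ref{lem:peel}(b) gives $\K_N\lesssim N/\epsilon$ for $N=q+2^{nq}R$. With $\delta=\lambda^q$ we have $\epsilon\asymp\delta^{1+\beta}$ and $N\asymp\delta^{-(1+\beta+n\beta)}$. Hence $\K_N\lesssim N^{1/\alpha}$. These values of $N$ grow geometrically and $\K_N$ is monotone, so $\NN(\kappa)\gtrsim\kappa^\alpha$.

\emph{Removing the logarithm.} All entries of all extended regressors lie in $E\cup\{1\}$. The part of this set in an interval of length $6\sigma$ is covered by $\lesssim M^\beta$ intervals of length $\sigma/M$. So the measure in \eqref{eq:porous} is $\lesssim M^{\beta-1}\sigma$. Since $\beta<1$, condition \eqref{eq:porous} holds with a constant $M$, and $J\lesssim1$. Section \ref{sec:lower} then applies with a constant in place of $\log\kappa$, and gives $\tau(\kappa)\gtrsim\NN(\kappa)\gtrsim\kappa^\alpha$.

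For fixed $n$, the exponent ranges over $(\frac12,\frac{n+2}{n+4})$ as $\lambda$ ranges over $(0,\frac12)$. This proves the last claim.
\end{proof}

For instance, a single offset and the pole $\lambda=\frac14$ give $\tau(\kappa)\asymp\kappa^{4/7}$. The loss of acceleration is due to the freedom of the switching. If the graph of \eqref{eq:cross} is replaced by any one periodic path, the regressors approach a finite set, and Theorem \ref{thm:dim} restores the order $\sqrt\kappa$.

\section{Conclusion}

This paper determined how fast any deterministic first-order algorithm can converge over a stable switched network with a persistent disturbance. Detectability decides whether exponential convergence is possible. The peeling cost of the path-dependent regulator solutions then gives the optimal time constant up to a logarithmic factor. Finite-dimensional switched linear controllers are optimal to the same accuracy. The optimal exponent of $\kappa$ can take any value in $[\frac12,1)$, and it can depend continuously on a stable pole of the network.

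Several questions remain. The logarithmic gap was closed for the crosstalk networks, but not in general. The lower bound concerns dimension-free guarantees of deterministic algorithms, and the constants in the synthesis were not optimized. Unstable channels, delays on the query side, and networks that mix several gradients are not covered.

\end{document}
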